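# On Action Theory Contraction without Modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

An action theory is a finite set of static, effect and executability laws in multimodal logic. Varzinczak (2010) gave algorithms that contract one law from such a theory, and stated their correctness for modular theories. We work in the same setting, where the vocabulary is finite and worlds are valuations, and make three contributions. First, we show that this correctness statement fails as formulated. We give operators that, for every action theory, modular or not, and every law it entails, retain exactly the laws that his semantics retains. Second, we give a semantics and a correct algorithm for contracting an arbitrary modal formula from an arbitrary action theory. For formulas of fixed modal depth, each output has polynomial size. Such a bound is impossible for unrestricted depth unless EXP = NEXP, and impossible for a method that first makes the theory modular unless EXP has polynomial-size formulas. Third, we characterize the outputs of this general algorithm by four postulates.

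## 1. Introduction

Suppose an agent is in charge of a lift. She believes that the lift is never both overloaded and moving, that it can always be started, that it moves once started, and that starting does not remove an overload. It follows that the lift is never overloaded, although she has stated no such law. A theory with an implicit static law of this kind is called *non-modular* (Herzig & Varzinczak, 2007).

One day the lift is started and does not move. The agent must give up an effect law, and should lose as little else as possible. On another day the lift fails twice in a row. The belief refuted now concerns a sequence of actions, and does not have the form of a law at all.

The closest treatment of such changes is by Varzinczak (2010). He defines the contraction of a law through minimal modifications of Kripke models, and gives an algorithm for each type of law. His main result (Theorems 6.2 and 6.3 and Corollary 6.1) states that the algorithms agree with the semantics when the theory is modular. He regards this hypothesis as harmless, because any theory can be made modular. He leaves open how to contract arbitrary formulas and which postulates would characterize action theory contraction.

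We remove both the modularity hypothesis and the restriction to laws. Models are as in that work, and no auxiliary atoms are used.

- For Varzinczak's semantics, any action theory and any law it entails, we compute polynomial-size theories that entail exactly the laws true in the semantic outcomes (Theorem 5.2). His stronger requirement, agreement model by model, cannot be met by any operator returning action theories, even under modularity (Section 5.1).
- For any action theory and any non-valid formula, we obtain the same correspondence for a new semantics, with polynomial-size outputs at each fixed modal depth (Theorem 5.1). Apart from degenerate cases, this semantics gives the same theories as his for entailed static and executability laws. For entailed effect laws it omits only his relevance test.
- Four postulates characterize the outputs for the new semantics (Theorem 6.1).
- Under standard complexity assumptions, the polynomial bound survives neither a detour through modular theories nor unrestricted modal depth (Theorems 7.1 and 7.2).

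Section 2 fixes the background. Sections 3 and 4 give the semantics and the algorithms, and Section 5 relates them. Section 6 treats postulates and Section 7 complexity. Related work and conclusions follow.

## 2. Logical Preliminaries

### 2.1 Action Theories in Multimodal Logic

Let $\mathfrak{Prop}$ be a set of $n\ge1$ atoms and $\mathfrak{Act}$ a finite non-empty set of actions. We write $\varphi,\psi,\chi$ for Boolean formulas, and $\Phi,\Psi$ for formulas that may contain operators $[a]$ with $a\in\mathfrak{Act}$. The operator $\langle a\rangle$ abbreviates $\neg[a]\neg$. A *valuation* is a maximal consistent set of literals. Inside formulas, a set of literals stands for its conjunction and a set of valuations for its disjunction.

**Definition 2.1 (Model)** *A model is a pair $M=\langle W,R\rangle$, where $W$ is a set of valuations and $R_a\subseteq W\times W$ for each action $a$.*

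We allow $W=\emptyset$, which has no effect on entailment. We call $R_a(w)$ the *row* of $(w,a)$. Truth at a world is as usual, and $M\models\Phi$ means truth at every world. Otherwise $M$ is a *countermodel* of $\Phi$. A formula without countermodels is *valid*. Entailment is global: $T\models\Phi$ if every model of $T$ is a model of $\Phi$.

**Definition 2.2 (Action Theory)** *A law is a static law $\varphi$, an effect law $\varphi\to[a]\psi$, or an executability law $\varphi\to\langle a\rangle\top$. These have rank 1, 2 and 3, respectively. An action theory is a finite set of laws.*

We write $|T|$ for the total length of $T$, $\mathit{Mod}(T)$ for its set of models, $S$ for its static laws, and $\mathit{val}(S)$ for the valuations satisfying $S$. The theory is *modular* if each of its Boolean consequences follows from $S$. Our lift theory is

$$\{\neg(\mathit{over}\wedge \mathit{moving}),\ \ \top\to\langle \mathit{start}\rangle\top,\ \ \top\to[\mathit{start}]\mathit{moving},\ \ \mathit{over}\to[\mathit{start}]\mathit{over}\}.$$

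### 2.2 Local Contraction of Laws

We recall Definitions 3.1–3.10 of Varzinczak (2010), with the minimization carried out. Let $\mathcal M$ be a set of models of a law $\Phi$, and let $M=\langle W,R\rangle\in\mathcal M$. The members of $\mathit{contract}(M,\Phi)$ arise from $M$ as follows:

- for $\Phi=\varphi$, add one isolated world falsifying $\varphi$;
- for $\Phi=\varphi\to\langle a\rangle\top$, delete all $a$-arrows leaving one $\varphi$-world;
- for $\Phi=\varphi\to[a]\psi$, add one $a$-arrow from a world $u$ to a relevant target $v$ of $u$.

The sets $\mathcal M\cup\{M'\}$ with $M'\in\mathit{contract}(M,\Phi)$ and $M\in\mathcal M$ will be called *local outcomes*.

Relevance is defined as follows. An atom is *essential* to $\chi$ if the truth function of $\chi$ depends on it. Consider the consistent sets of literals over essential atoms all of whose extensions in $W$ satisfy $\chi$. The minimal ones are *prime for $\chi$ modulo $W$*. Say that $\chi$ *explains* $\ell\in v$ if $\ell$ belongs to such a prime set contained in $v$. Let $\Sigma$ be the set of $a$-successors of $u$ in members of $\mathcal M$.

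**Definition 2.3 (Relevant Target)** *Let $u,v\in W$ with $u\models\varphi$ and $v\not\models\psi$. Then $v$ is a relevant target of $u$ in $M$ if each $\ell\in v$ satisfies one of the following:*

- *(R1) $\neg\psi$ explains $\ell$;*
- *(R2) $\ell\notin u$, and some $\chi$ true throughout $\Sigma$ explains $\ell$;*
- *(R3) $\ell\in u$, and some member of $\Sigma$ contains $\ell$.*

For fixed $\mathcal M$, relevance depends on $M$ only through $W$.

## 3. Semantics of Contraction by Arbitrary Formulas

### 3.1 Traits of Models

Laws detect only three kinds of fact about a model.

**Definition 3.1 (Trait)** *A trait is a world $w$ (rank 1), an arrow $(w,a,w')$ (rank 2), or a dead end $(w,a)$ (rank 3), where $w,w'$ are valuations. The set $\mathit{tr}(M)$ consists of the worlds and arrows of $M$, and the pairs $(w,a)$ with $w\in W$ and $R_a(w)=\emptyset$.*

For a set of models, $\mathit{tr}(\mathcal M)$ is the union of the traits of its members. We put $\mathit{tr}(T)=\mathit{tr}(\mathit{Mod}(T))$.

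Each law *prohibits* some traits of its own rank:

- $\varphi$ prohibits the worlds falsifying $\varphi$;
- $\varphi\to[a]\psi$ prohibits the $a$-arrows from $\varphi$-valuations to $\neg\psi$-valuations;
- $\varphi\to\langle a\rangle\top$ prohibits the dead ends $(w,a)$ with $w\models\varphi$.

A model satisfies a law exactly when it has no trait that the law prohibits. Let $\mathit{pro}(T)$ be the set of traits prohibited by members of $T$. For each trait $f$ there is a law $\lambda_f$ prohibiting only $f$, namely $\neg w$, $w\to[a]\neg w'$ or $w\to\langle a\rangle\top$. Hence two sets of models satisfy the same laws if and only if they have the same traits.

**Lemma 3.1** *Let $T$ and $T'$ be action theories.*

1. *$T$ has a greatest model $M_T=\langle W_T,R_T\rangle$. It is modular if and only if $W_T=\mathit{val}(S)$.*
2. *$\mathit{tr}(T)$ consists of the traits outside $\mathit{pro}(T)$ that mention only valuations in $W_T$.*
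3. *$M\models T$ if and only if $\mathit{tr}(M)\subseteq\mathit{tr}(T)$. Hence $T\models T'$ if and only if $\mathit{tr}(T)\subseteq\mathit{tr}(T')$.*
4. *$w\in W_T$ if and only if $w\models S$ and, whenever $(w,a)\in\mathit{pro}(T)$, some unprohibited $a$-arrow leads from $w$ into $W_T$.*
5. *$M_T$ is computable in time $2^{O(n)}$ times a polynomial.*

**Proof:** (1) Take the union of the worlds and arrows of all models of $T$. A dead end of the union is a dead end in every one of these models containing its world. So the union has no prohibited trait. The Boolean consequences of $T$ are then the formulas true throughout $W_T$.

(2) One inclusion is clear. Conversely, $M_T$ has every world of $W_T$. An unprohibited arrow within $W_T$ can be added to $M_T$, and an unprohibited dead end can be created by emptying a row. Neither operation creates any other trait.

(3) This holds because $\mathit{tr}(T)$ is disjoint from $\mathit{pro}(T)$.

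(4) Necessity follows from $M_T\models T$. For sufficiency, add $w$ and the stated arrows to $M_T$.

(5) Start from $\mathit{val}(S)$. Repeatedly delete any $w$ that has a prohibited dead end $(w,a)$ and no unprohibited $a$-arrow into the current set. No member of $W_T$ is deleted, and the survivors with all unprohibited arrows between them form a model of $T$. $\square$

The last procedure is the elimination method of Pratt (1979). Let $\mathit{Full}(T)$ be the set of models of $T$ whose set of worlds is $W_T$. The proof of (2) shows that $\mathit{tr}(\mathit{Full}(T))=\mathit{tr}(T)$.

### 3.2 Closest Countermodels

We measure a model by the traits it has that the theory excludes. For a set $D$ of traits, $D_i$ denotes its members of rank $i$.

**Definition 3.2 (Novelty)** *The novelty of a model $N$ is $\Delta(N)=\mathit{tr}(N)\setminus\mathit{tr}(T)$, and likewise for sets of models. We put $D\sqsubseteq D'$ if $D=D'$, or if $D_i\subsetneq D'_i$ at the least rank $i$ where they differ.*

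This is a partial order extending inclusion. It protects static laws first and executability laws last, which is the priority that Varzinczak (2010, Sections 3.3 and 8.2) advocates.

**Definition 3.3 (Ranked Outcome)** *$\mathit{Min}(T,\Phi)$ is the set of $\sqsubseteq$-minimal novelties of countermodels of $\Phi$. A countermodel $N$ is closest if $\Delta(N)\in\mathit{Min}(T,\Phi)$. In that case $\mathit{Mod}(T)\cup\{N\}$ is a ranked outcome.*

In the lift example, $W_T$ consists of $s=\{\neg \mathit{over},\neg \mathit{moving}\}$ and $t=\{\neg \mathit{over},\mathit{moving}\}$. The law $\top\to[\mathit{start}]\mathit{moving}$ has two minimal novelties, $\{(s,\mathit{start},s)\}$ and $\{(t,\mathit{start},s)\}$. The formula $[\mathit{start}](\mathit{moving}\vee[\mathit{start}]\mathit{moving})$, which denies two failures in a row, has only the first.

### 3.3 The Case of Laws

**Definition 3.4 (Elementary Novelty)** *Let $\Phi$ be a law entailed by $T$. The set $\mathit{El}(T,\Phi)$ consists of:*

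- *for $\Phi=\varphi$, the sets $\{u\}\cup\{(u,a):a\in\mathfrak{Act}\}$ with $u\not\models\varphi$;*
- *for $\Phi=\varphi\to[a]\psi$, the sets $\{(u,a,v)\}$ with $u,v\in W_T$, $u\models\varphi$ and $v\not\models\psi$;*
- *for $\Phi=\varphi\to\langle a\rangle\top$, the sets $\{(u,a)\}$ with $u\in W_T$ and $u\models\varphi$.*

*A law is proper for $T$ if it is entailed by $T$ and this set is non-empty.*

An entailed law is improper only if it is a tautology, or a non-static law that already follows from the Boolean consequences of $T$.

**Proposition 3.1** *If $\Phi$ is proper for $T$, then $\mathit{Min}(T,\Phi)=\mathit{El}(T,\Phi)$.*

**Proof:** Each elementary set is the novelty of a countermodel, obtained from $M_T$ by adding an isolated world, adding an arrow or emptying a row. Distinct elementary sets are $\sqsubseteq$-incomparable. So it suffices to find, for each countermodel $N$, an elementary $D\sqsubseteq\Delta(N)$.

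If $\Phi$ is static, take a world $u$ of $N$ falsifying it, and the corresponding $D$. If $\Delta(N)$ contains another world or any arrow, then $D\sqsubseteq\Delta(N)$. Otherwise $u$ is isolated in $N$, and $D\subseteq\Delta(N)$.

Let $\Phi$ be non-static. If $\Delta(N)$ contains a world, any elementary set will do. Otherwise all worlds of $N$ lie in $W_T$. A trait of $N$ prohibited by $\Phi$ then forms an elementary subset of $\Delta(N)$. $\square$

## 4. Syntactic Operators for Contraction

### 4.1 Admitting a Set of Traits

Algorithm 1 changes a theory so that it admits a given set of traits. Its second step writes exceptions into laws, an idea taken from Herzig, Perrussel, and Varzinczak (2006) and Varzinczak (2010). Its first step fences off the new worlds.

---

**Algorithm 1:** Admission of Traits

**Input:** an action theory $T$ and a set $D$ of traits. **Output:** an action theory $T[D]$.

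Put $U=D_1$, $\ Z_a=\{w:(w,a)\in D\}$, $\ B_a(w)=\{w':(w,a,w')\in D\}$ and $A_a=\{w:B_a(w)\ne\emptyset\}$.

1. If $U\neq\emptyset$, add the laws $U\to[a]\bot$, $\ \top\to[a]\neg U$ and $U\to\langle a\rangle\top$ for every action $a$.
2. In the resulting theory, simultaneously replace
   - each $\varphi$ by $\varphi\vee U$;
   - each $\varphi\to\langle a\rangle\top$ by $(\varphi\wedge\neg Z_a)\to\langle a\rangle\top$;
   - each $\varphi\to[a]\psi$ by $(\varphi\wedge\neg A_a)\to[a]\psi$, together with $w\to[a](\psi\vee B_a(w))$ for every $w\in A_a$ satisfying $\varphi$.

---

Let $\mathit{At}(U)$ be the set of traits mentioning a member of $U$. Step 1 prohibits the arrows and dead ends in $\mathit{At}(U)$. Step 2 removes exactly the members of $D$ from what each law prohibits. Since $U\subseteq D$,

$$\mathit{pro}(T[D])=(\mathit{pro}(T)\cup\mathit{At}(U))\setminus D.\tag{1}$$

The fence is needed. Suppose we admit $\{\mathit{over},\mathit{moving}\}$ as an isolated world in the lift theory. Without Step 1, the implicitly excluded world $\{\mathit{over},\neg\mathit{moving}\}$ would gain a successor and become possible too.

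Call $D$ *$b$-bounded* if it has at most $b$ worlds, at most $b$ arrows, and at most $b$ dead ends for each action.

**Proposition 4.1** *If $D$ is $b$-bounded with $b\geq1$, then $|T[D]|=O(nb(|T|+|\mathfrak{Act}|+b))$.*

**Proof:** After Step 1 there are at most $|T|+3|\mathfrak{Act}|$ laws, of total length $O(|T|+nb|\mathfrak{Act}|)$. Step 2 lengthens each by $O(nb)$. It also adds laws for each of the at most $b$ pairs $(w,a)$ with $w\in A_a$. For one pair, the copied consequents have total length $O(|T|+nb)$, and the remaining symbols number $O(n|B_a(w)|(|T|+2))$. Summing gives the bound. $\square$

### 4.2 Contracting a Formula

There are doubly exponentially many models, but it is enough to inspect small pieces of them. Let $\Phi$ have modal depth $d$ and $m$ distinct subformulas of the form $[a]\Psi$. Put

$$b(\Phi)=1+m+\dots+m^d.$$

For a law, $b(\Phi)\le2$.

**Definition 4.1 (Sketch)** *A sketch for $\Phi$ is a model $K$ with at most $b(\Phi)$ worlds and at most $b(\Phi)$ arrows, together with a world $r$ at which $\Phi$ is false. A pair $(w,a)$ is active if $a$ occurs in $\Phi$ and $w$ is reachable from $r$ in $K$ in fewer than $d$ steps.*

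*The completion $K^T$ has as worlds those of $K$ and those of $M_T$. Its active rows are those of $K$. An inactive row at $w$ is that of $M_T$ if $w\in W_T$, and is empty otherwise.*

---

**Algorithm 2:** Contraction of a Formula

**Input:** an action theory $T$ and a formula $\Phi$. **Output:** a set of action theories.

1. Compute $M_T$ and the set $C=\{\Delta(K^T):K\text{ a sketch for }\Phi\}$.
2. If $C=\emptyset$, return $\{T\}$.
3. Return $\{T[D]:D\text{ is }\sqsubseteq\text{-minimal in }C\}$.

---

## 5. Correctness of the Operators

### 5.1 Limits on Completeness and Adequacy

For a modular $T$ and a law $\Phi$, Varzinczak (2010) makes two claims. *Completeness* (his Theorem 6.2) says that each local outcome consists of models of some output theory. *Adequacy* (his Theorem 6.3) says that each model of an output theory belongs to some local outcome.

**Example 5.1** His algorithm for effect laws is not complete. Take the modular theory $\{\top\to[a]p,\ q\to[a](p\wedge q)\}$ and contract its first law, with $\mathcal M=\mathit{Mod}(T)$. That algorithm weakens only laws belonging to a minimal set of effect laws that entails the input. So every output retains $q\to[a](p\wedge q)$.

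However, $\{\neg p,q\}$ is a relevant target of $\{p,q\}$ in $M_T$, by (R1) for $\neg p$ and (R3) for $q$. Adding this arrow gives a contracted model that satisfies no output.

**Example 5.2** No operator returning action theories can satisfy both claims. Take one atom $p$, the modular theory $\{\top\to\langle a\rangle\top,\ \top\to[a]p\}$, and $\Phi=p\to[a]p$. Put $u=\{p\}$ and $v=\{\neg p\}$. By (R1), adding $(u,a,v)$ to $M_T$ gives a contracted model $M'$. By completeness, $M'$ satisfies some output $T'$.

Delete $(u,a,u)$ from $M'$, obtaining $M''$. Then $\mathit{tr}(M'')\subseteq\mathit{tr}(M')$, so $M''\models T'$. But every model of $T$ containing $u$ has that loop, and this contraction only adds arrows. So $M''$ belongs to no local outcome.

What can be asked of an action theory is that it be the strongest one true in an outcome.

**Definition 5.1 (Matching)** *$T'$ describes a set of models if the laws entailed by $T'$ are exactly the laws true in all those models. A set of theories matches a family of outcomes if every outcome is described by exactly one of the theories, and every one of the theories describes an outcome.*

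By Section 3.1, $T'$ describes $\mathcal M$ if and only if $\mathit{tr}(T')=\mathit{tr}(\mathcal M)$. Matching implies completeness in the sense above.

### 5.2 Correctness for All Action Theories

The next lemma takes the place of modularity. It shows that Algorithm 1 revives no implicitly excluded world beyond those requested, although it never computes the implicit static laws.

**Lemma 5.1** *Let $D=\Delta(\mathcal N)$ for a set $\mathcal N$ of models. Then $\mathit{tr}(T[D])=\mathit{tr}(T)\cup D$. If $T$ is modular, so is $T[D]$.*

**Proof:** Put $U=D_1$. Then $U\cap W_T=\emptyset$, and $D$ mentions only valuations in $W_T\cup U$. By (1), $T[D]$ prohibits nothing in $\mathit{tr}(T)\cup D$. So the models of $T$ and the members of $\mathcal N$ satisfy $T[D]$, which gives one inclusion.

Conversely, let $M=\langle W,R\rangle\models T[D]$. By (1),

$$\text{every trait in }\mathit{tr}(M)\setminus D\text{ lies outside }\mathit{pro}(T)\cup\mathit{At}(U).\tag{2}$$

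Let $M^\circ$ have the worlds $W_T\cup(W\setminus U)$, the arrows of $M_T$, and the arrows of $M$ that are not in $D$. By (2), these arrows avoid $U$, so $M^\circ$ is a model. Also by (2), none of its worlds or arrows is prohibited by $T$.

Let $(w,a)$ be a dead end of $M^\circ$. If $w\in W_T$, it is a dead end of $M_T$, and so is not prohibited by $T$. Otherwise $w\notin W_T\cup U$, so no member of $D$ mentions $w$. Then $M$ and $M^\circ$ have the same rows at $w$. Thus $(w,a)\in\mathit{tr}(M)\setminus D$, and by (2) it is not prohibited by $T$.

Hence $M^\circ\models T$, and so $W\setminus U\subseteq W_T$. Now (2) and Lemma 3.1(2) give $\mathit{tr}(M)\setminus D\subseteq\mathit{tr}(T)$, as required.

Finally, $W_{T[D]}=W_T\cup U$, while the static laws of $T[D]$ define $\mathit{val}(S)\cup U$. These sets coincide if $T$ is modular. $\square$

**Theorem 5.1** *Let $T$ be any action theory, $\Phi$ any non-valid formula, and $b=b(\Phi)$.*

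1. *Algorithm 2 returns $\{T[D]:D\in\mathit{Min}(T,\Phi)\}$, and this set matches the ranked outcomes.*
2. *The models of an output $T[D]$ that falsify $\Phi$ are exactly the closest countermodels with novelty $D$. If $\Phi$ is a proper law, the other models of $T[D]$ are exactly those of $T$.*
3. *Every $D\in\mathit{Min}(T,\Phi)$ is $b$-bounded. Each output therefore has length $O(nb(|T|+|\mathfrak{Act}|+b))$, which is $O(n(|T|+|\mathfrak{Act}|))$ when $\Phi$ is a law.*
4. *The running time is $2^{O(b(n+\log|\mathfrak{Act}|))}$ times a polynomial.*

*For valid $\Phi$, the algorithm returns $\{T\}$.*

**Proof:** See Appendix A. $\square$

So for proper laws the ranked semantics admits completeness and adequacy model by model, with no hypothesis on $T$.

The size bound also behaves well under iteration.

**Corollary 5.1** *A theory obtained from $T$ by $k\ge1$ successive contractions, by formulas with $b(\Phi)\le b$, is equivalent to one of length $O(nkb(|T|+|\mathfrak{Act}|+kb))$.*

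**Proof:** The union $D$ of the successive novelties is $kb$-bounded. It is the novelty over $T$ of the set of countermodels chosen. By Lemmas 5.1 and 3.1(3), the final theory is equivalent to $T[D]$. Apply Proposition 4.1. $\square$

We now return to the local semantics. Let $T$ entail the law $\Phi$, and let $\mathcal M$ be $\mathit{Mod}(T)$ or $\mathit{Full}(T)$. For modular theories, these are the sets used in Appendices A and B of Varzinczak (2010).

Define $\mathit{Loc}(\mathcal M,\Phi)$ to be $\mathit{El}(T,\Phi)$, except that for an effect law we keep only those $\{(u,a,v)\}$ for which $v$ is a relevant target of $u$ in some member of $\mathcal M$.

If $\Phi=\varphi\to[a]\psi$, $D=\{(u,a,v)\}$ and $T\models u\to\langle a\rangle\top$, put $T[D]^+=T[D]\cup\{u\to\langle a\rangle\psi\}$. In all other cases put $T[D]^+=T[D]$. The extra formula need not be a law. It supplies what Example 5.2 shows that laws cannot express.

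**Theorem 5.2** *Let $T$ be any action theory, $\Phi$ a law entailed by $T$, and $\mathcal M$ either $\mathit{Mod}(T)$ or $\mathit{Full}(T)$.*

1. *The set $\{T[D]:D\in\mathit{Loc}(\mathcal M,\Phi)\}$ matches the local outcomes. Its members have length $O(n(|T|+|\mathfrak{Act}|))$.*
2. *This set is computable in time $2^{O(n^2)}$ times a polynomial.*
3. *Let $\mathcal M=\mathit{Full}(T)$ and $D\in\mathit{Loc}(\mathcal M,\Phi)$. For every modal formula $\Psi$, we have $T[D]^+\models\Psi$ if and only if $\Psi$ is true in all models of all local outcomes described by $T[D]$.*

**Proof:** See Appendix B. $\square$

## 6. Postulates for Contraction

Let $T'$ be an action theory proposed as a result of contracting $\Phi$ from $T$. Write $T'_{\le i}$ for the set of laws of rank at most $i$ that $T'$ entails.

**Monotonicity:** $T\models T'$.

**Success:** If $\Phi$ is not valid, then $T'\not\models\Phi$.

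**Failure:** If $\Phi$ is valid, then $T'\models T$.

**Ranked Fullness:** If $\lambda$ is a law of rank $i$ with $T\models\lambda$ and $T'\not\models\lambda$, then $T'_{\le i}\cup\{\lambda\}\models\Phi$.

The last postulate allows a law to be lost only if, together with retained laws of at least its own priority, it would bring $\Phi$ back. Weakening its conclusion to $T'\cup\{\lambda\}\models\Phi$ gives the classical postulate of *Fullness* (Gärdenfors, 1988).

**Lemma 6.1** *Let $T'$ satisfy Monotonicity and Fullness, and let $N\models T'$ be a countermodel of $\Phi$. Then $\mathit{tr}(T')=\mathit{tr}(T)\cup\mathit{tr}(N)$.*

**Proof:** The inclusion $\supseteq$ is immediate. If $f\in\mathit{tr}(T')\setminus\mathit{tr}(T)$, then $T\models\lambda_f$ and $T'\not\models\lambda_f$. Fullness gives $N\not\models\lambda_f$, that is, $f\in\mathit{tr}(N)$. $\square$

**Theorem 6.1** *For every action theory $T$ and formula $\Phi$, an action theory $T'$ satisfies Monotonicity, Success, Failure and Ranked Fullness if and only if it is equivalent to an output of Algorithm 2.*

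**Proof:** If $\Phi$ is valid, both sides say that $T'$ is equivalent to $T$. Assume that $\Phi$ is not valid.

($\Rightarrow$): By Success, some countermodel $N$ satisfies $T'$. Put $D=\Delta(N)$. By Lemmas 6.1 and 5.1, $T'$ is equivalent to $T[D]$.

Suppose a countermodel $N'$ has novelty strictly below $D$, first differing at rank $i$. Choose $f\in D_i\setminus\Delta(N')$. All traits of $N'$ of rank at most $i$ lie in $\mathit{tr}(T')$, so $N'\models T'_{\le i}\cup\{\lambda_f\}$. Since $T\models\lambda_f$ and $T'\not\models\lambda_f$, this contradicts Ranked Fullness. Hence $D\in\mathit{Min}(T,\Phi)$.

($\Leftarrow$): Let $T'$ be equivalent to $T[D]$ with $D\in\mathit{Min}(T,\Phi)$. Monotonicity and Success follow from Lemma 5.1, and Failure is vacuous. A lost law $\lambda$ of rank $i$ prohibits some member of $D_i$. If a countermodel $N'$ satisfied $T'_{\le i}\cup\{\lambda\}$, we would have $\Delta(N')_j\subseteq D_j$ for all $j\le i$, strictly for $j=i$. This contradicts the minimality of $D$. $\square$

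Several further postulates considered by Varzinczak (2010) follow.

**Corollary 6.1** *Let $T'$ be an output of Algorithm 2.*

1. *(Preservation) If $T\not\models\Phi$, then $T'$ is equivalent to $T$.*
2. *(Equivalences) Up to equivalence, the set of outputs depends only on the models of $T$ and of $\Phi$.*
3. *(Recovery) If $\Phi$ is a proper law, then $T'\cup\{\Phi\}\models T$.*
4. *If $T$ is modular, so is $T'$.*

**Proof:** In (1), the only minimal novelty is $\emptyset$. Items (2) and (4) follow from Definition 3.3 and Lemma 5.1, and (3) from Theorem 5.1(2). $\square$

For arbitrary formulas, no operator returning action theories satisfies Recovery together with Monotonicity and Success. Take $T=\{\top\to[a_1]\bot,\top\to[a_2]\bot\}$ and $\Phi=[a_1]\bot\vee[a_2]\bot$. A model of $T'$ falsifying $\Phi$ has arrows for both actions. Deleting its $a_2$-arrows creates only dead ends, and all dead ends lie in $\mathit{tr}(T)\subseteq\mathit{tr}(T')$. The result satisfies $T'\cup\{\Phi\}$ but not $T$.

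## 7. Complexity Issues

### 7.1 The Cost of Modularity

One could try to handle a non-modular theory by first making it modular. The next theorem identifies the price.

**Theorem 7.1** *The following are equivalent.*

1. *Every action theory $T$ has the same Boolean consequences as some modular action theory, over the same vocabulary, whose length is bounded by a fixed polynomial in $|T|+n+|\mathfrak{Act}|$.*
2. *Every language in EXP has Boolean formulas of polynomial size.*

*In particular, (1) fails unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

**Proof:** (2)$\Rightarrow$(1): By Lemma 3.1(5), deciding $w\in W_T$ from $T$ and $w$ is in EXP. Fixing $T$ in a formula for this language gives a polynomial-size $\sigma$ defining $W_T$. Then $T\cup\{\sigma\}$ is modular and equivalent to $T$.

(1)$\Rightarrow$(2): EXP equals alternating polynomial space (Chandra, Kozen, & Stockmeyer, 1981). So let a binary language $L\in\mathrm{EXP}$ be accepted by a one-tape alternating machine in polynomial space. We may assume that all its computations halt, and that each non-halting configuration has two successors, numbered 0 and 1.

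For inputs of length $k$, code configurations by polynomially many atoms $p_j$, one for each cell and possible content. The content of the scanned cell includes the state. Add one further atom $c$. There are polynomial-size formulas $\mathit{halt}$ and $\mathit{rej}$ recognizing halting and rejecting configurations.

For $i\in\{0,1\}$, let $\theta_{i,j}$ give bit $j$ of successor $i$ if the configuration is universal, and of successor $c$ if it is existential. These formulas have polynomial size, since each bit of a successor depends on at most three cells. Let $T_k$ consist of

$$\neg\mathit{rej},\qquad\neg\mathit{halt}\to\langle a_i\rangle\top,\qquad\theta_{i,j}\to[a_i]p_j,\qquad\neg\theta_{i,j}\to[a_i]\neg p_j$$

for all $i$ and $j$.

Call a configuration $\gamma$ *live* if $(\gamma,0)$ or $(\gamma,1)$ lies in $W_{T_k}$, where the second component is the value of $c$. By Lemma 3.1(4), for configurations reachable from an input:

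- a halting one is live exactly when it accepts;
- a universal one is live exactly when both successors are live;
- an existential one is live exactly when some successor is live.

By induction on the computation tree, $x\in L$ if and only if its initial configuration $\gamma_x$ is live.

By (1) and Lemma 3.1(1), a polynomial-size conjunction $\sigma$ of static laws defines $W_{T_k}$. Each bit of $\gamma_x$ is a constant, an input bit or its negation. So $\sigma(\gamma_x,0)\vee\sigma(\gamma_x,1)$ is a polynomial-size formula for $L$ on inputs of length $k$. $\square$

In this construction, $x\in L$ exactly when contracting the static law $\neg\gamma_x$ leaves $T_k$ unchanged up to equivalence. Thus it is EXP-hard even to tell whether a contraction changes the theory. When the theory happens to be modular, one output can be found more cheaply.

**Proposition 7.1** *For modular theories and formulas of fixed modal depth, one output of Algorithm 2 can be computed in polynomial time with an NP oracle.*

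**Proof:** Sketches have polynomial size. Since $W_T=\mathit{val}(S)$, Lemma 3.1(2) lets us compute $\Delta(K^T)$ from $K$ in polynomial time: rows copied from $M_T$ contribute nothing. If there is no sketch, return $T$. Otherwise use the oracle to find a sketch whose novelty $D$ has the lexicographically least triple $(|D_1|,|D_2|,|D_3|)$. This $D$ is $\sqsubseteq$-minimal. $\square$

### 7.2 The Role of Modal Depth

The restriction to fixed depth in our polynomial bound applies to every operator satisfying Monotonicity, Success and Fullness.

**Theorem 7.2** *Suppose that for every consistent modular $T$ and non-valid $\Phi$, some action theory over the same vocabulary satisfies Monotonicity, Success and Fullness, and has length bounded by a fixed polynomial in $|T|+|\Phi|+n+|\mathfrak{Act}|$. Then $\mathrm{EXP}=\mathrm{NEXP}$.*

**Proof:** The following problem is NEXP-complete (Babai, Fortnow, & Lund, 1991). Given a Boolean formula $B$ in $r+3s+3$ variables, is there $F:\{0,1\}^s\to\{0,1\}$ such that

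$$B(z,y_1,y_2,y_3,F(y_1),F(y_2),F(y_3))$$

holds for all $z\in\{0,1\}^r$ and $y_1,y_2,y_3\in\{0,1\}^s$?

Use atoms $x_1,\dots,x_k$ with $k=r+3s$, and write $y_{t,j}$ for $x_{r+(t-1)s+j}$. Use actions $a_1,\dots,a_k,c_1,c_2,c_3,e$. Put $\mathit{cp}(p,a,q)=(p\to[a]q)\wedge(\neg p\to[a]\neg q)$, and define

$$G_i=\langle a_i\rangle x_i\wedge\langle a_i\rangle\neg x_i\wedge\bigwedge_{j<i}\mathit{cp}(x_j,a_i,x_j),$$

$$H_t=\langle c_t\rangle\top\wedge\bigwedge_{j\le s}\mathit{cp}(y_{t,j},c_t,x_j)\wedge\bigwedge_{j>s}[c_t]\neg x_j.$$

Let $\Theta$ be the conjunction of the formulas $[a_1]\cdots[a_{i-1}]G_i$ for $1\le i\le k$, and of

$$[a_1]\cdots[a_k]\bigl(H_1\wedge H_2\wedge H_3\wedge B(x_1,\dots,x_k,\langle c_1\rangle\langle e\rangle\top,\langle c_2\rangle\langle e\rangle\top,\langle c_3\rangle\langle e\rangle\top)\bigr).$$

Suppose $\Theta$ holds at some world. By the $G_i$, every valuation is the endpoint of an $a_1\cdots a_k$-path from that world. By $H_t$, the unique $c_t$-successor of $(z,y_1,y_2,y_3)$ is the valuation $y_t0^{k-s}$. Setting $F(y)=1$ exactly when $y0^{k-s}$ has an $e$-successor solves the instance.

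Conversely, given a solution $F$, take all valuations as worlds. Let $a_i$ set $x_i$ arbitrarily and preserve the other atoms. Define $c_t$ as just described, and put an $e$-loop at $y0^{k-s}$ exactly when $F(y)=1$. Then $\Theta$ holds everywhere. So the instance is solvable if and only if $\Phi=\neg\Theta$ has a countermodel.

Fix a valuation $w_0$ and let $T=\{w_0\}\cup\{\top\to[a]\bot:a\in\mathfrak{Act}\}$. This theory is consistent and modular. If $\Phi$ has a countermodel, take the short theory $T'$ given by the hypothesis, and a countermodel $N\models T'$. By Lemma 6.1, $M_{T'}$ is $N$, possibly with $w_0$ added as an isolated world. Hence $M_{T'}\not\models\Phi$.

We can therefore decide the instance in exponential time. Enumerate all action theories within the polynomial bound, compute their greatest models, and accept if one of these falsifies $\Phi$. $\square$

## 8. Related Work

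Contraction of action laws in modal logic was studied by Herzig et al. (2006) and developed by Varzinczak (2010). We take from the latter the setting, the local semantics and the priority among types of law. His algorithm for effect laws alters only the laws that support the unwanted consequence. Ours alters whichever laws prohibit the chosen arrow, and so avoids Example 5.1.

Eiter, Erdem, Fink, and Senko (2010) update descriptions in an action language, measuring change by the stated laws that are kept. Our measure concerns all entailed laws, so it does not depend on how the theory is written.

Adding one countermodel and passing to the strongest theory in a fragment is the idea behind the weak remainder sets of Delgrande and Wassermann (2013) for Horn logic. Guimarães, Ozaki, and Ribeiro (2023) study the addition of models abstractly, under the name *reception*. In their terms, $T[D]$ in Lemma 5.1 is the reception of $\mathcal N$. Its existence and uniqueness follow from their general results. What we add is an explicit, short axiomatization. Failures of expressibility comparable to Example 5.2 are known for DL-Lite (Zheleznyakov, Kharlamov, Nutt, & Calvanese, 2019).

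The lexicographic use of priorities follows Nebel (1991), and the proof of Theorem 6.1 adapts the classical argument for maxichoice contraction. The selection of witnesses in Appendix A is a standard method for bounded modal depth (Halpern, 1995). The additional step is to complete the selected piece without increasing its novelty in the order $\sqsubseteq$.

Encoding alternating machines in modal logic goes back to Fischer and Ladner (1979). Cadoli, Donini, Liberatore, and Schaerf (1999) used non-uniform complexity to obtain conditional lower bounds on the size of revised propositional knowledge bases. Theorem 7.1 combines these two methods.

## 9. Concluding Remarks

Correct contraction of action theories does not require modularity. Implicit static laws can stay implicit, and under a standard complexity assumption they sometimes must if the result is to be short. The same construction handles arbitrary formulas, gives polynomial-size outputs at each fixed modal depth, and is characterized by four postulates.

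Three limits should be kept in mind. The size bounds concern each output, and there may be exponentially many outputs. The postulates characterize the ranked semantics and do not express the relevance test, which acts as a further selection among the outputs for effect laws. Finally, the proof of Theorem 7.2 uses the convention that worlds are valuations. We leave open whether revision admits a similarly compact treatment.

## Appendix A. Proof of Theorem 5.1

Two lemmas show that sketches suffice. Let $d$, $m$ and $b=b(\Phi)$ be as in Section 4.2.

**Lemma A.1** *For every sketch $K$, the model $K^T$ is a countermodel of $\Phi$, and $\Delta(K^T)$ is $b$-bounded.*

**Proof:** Let $w$ be the endpoint of a path of length $i\le d$ from $r$ in $K$. We claim that each subformula of $\Phi$ of depth at most $d-i$ has the same truth value at $w$ in $K$ and in $K^T$. Argue by induction on the subformula. For $[a]\Psi$ we have $i<d$, so $(w,a)$ is active and the two rows coincide. The induction hypothesis applies to their members. The other cases are immediate. Hence $\Phi$ is false at $r$ in $K^T$.

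Every world or arrow in $\Delta(K^T)$ belongs to $K$. Every dead end in $\Delta(K^T)$ is at a world of $K$, since the rows at all other worlds come from $M_T$. $\square$

**Lemma A.2** *For every countermodel $N$ of $\Phi$, there is a sketch $K$ with $\Delta(K^T)\sqsubseteq\Delta(N)$.*

**Proof:** Let $\Phi$ be false at $r$ in $N$. For each world $w$ and subformula $[a]\Psi$ such that $w$ has an $a$-successor, select one such successor $\sigma(w,[a]\Psi)$. Choose one falsifying $\Psi$ whenever possible.

Put $L_0=\{r\}$, and let $L_{i+1}$ consist of the successors selected for members of $L_i$. Let $K$ have the worlds $L_0\cup\dots\cup L_d$, and the arrows $(w,a,\sigma(w,[a]\Psi))$ for $w\in L_i$ with $i<d$. Since $|L_i|\le m^i$, there are at most $b$ worlds and at most $b$ arrows.

For $w\in L_i$, subformulas of depth at most $d-i$ have the same truth value at $w$ in $K$ and in $N$. Again argue by induction. In the case $[a]\Psi$, the $a$-successors of $w$ in $K$ lie in $L_{i+1}$ and are $a$-successors in $N$. They include one falsifying $\Psi$ in $N$ if there is any. So $K$, with the world $r$, is a sketch.

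The worlds and arrows of $K$ belong to $N$. Hence $\Delta(K^T)_i\subseteq\Delta(N)_i$ for $i=1,2$. If either inclusion is strict, we are done. Assume both are equalities, and let $(w,a)\in\Delta(K^T)_3$.

- Suppose $(w,a)$ is active. Then $w\in L_i$ for some $i<d$, and $a$ occurs in $\Phi$. An $a$-successor of $w$ would have been selected if $N$ had one.
- Suppose $(w,a)$ is inactive. Then $w\notin W_T$, since otherwise the dead end would be a trait of $M_T$. So $w$ is a world of $K$, and hence of $N$. Any $a$-arrow of $N$ leaving $w$ would lie in $\Delta(N)_2=\Delta(K^T)_2$, but $K^T$ has no such arrow.

In both cases $(w,a)$ is a dead end of $N$. Thus $\Delta(K^T)\subseteq\Delta(N)$. $\square$

**Proof of Theorem 5.1**

By the two lemmas, the set $C$ of Algorithm 2 consists of novelties of countermodels, and every such novelty has a member of $C$ below it. So $C$ is empty exactly when $\Phi$ is valid, and the minimal members of $C$ form $\mathit{Min}(T,\Phi)$.

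(1) A ranked outcome $\mathit{Mod}(T)\cup\{N\}$ has the traits $\mathit{tr}(T)\cup\Delta(N)$. By Lemma 5.1, an output $T[D]$ describes it if and only if $D=\Delta(N)$. This gives both parts of matching.

(2) By Lemmas 5.1 and 3.1(3), $N\models T[D]$ if and only if $\Delta(N)\subseteq D$. For a countermodel, minimality of $D$ makes this equivalent to $\Delta(N)=D$.

Now let $\Phi$ be proper, so that $D$ is elementary by Proposition 3.1. A model of $T[D]$ and $\Phi$ lacks the member of $D$ that $\Phi$ prohibits. In the static case that member is the world $u$, so the model also lacks the dead ends at $u$. In every case its novelty is empty, and it is a model of $T$. The converse is clear.

(3) Apply Lemma A.1 and Proposition 4.1.

(4) There are $2^{O(b(n+\log|\mathfrak{Act}|))}$ candidate sketches. Compute $M_T$ by Lemma 3.1(5), test each candidate, compute its novelty by Lemma 3.1(2), and compare the novelties in pairs. $\square$

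## Appendix B. Proof of Theorem 5.2

We first simplify the relevance test. The notation is that of Definition 2.3.

**Lemma B.1** *Let $\ell\in v$.*

1. *(R1) holds if and only if there are a set $s\subseteq v$ over the essential atoms of $\psi$, with $\ell\in s$, and a $\psi$-world $x\in W$ extending $s\setminus\{\ell\}$, such that no $\psi$-world of $W$ extends $s$.*
2. *(R2) holds if and only if $\ell\notin u$ and some $x\in W\setminus\Sigma$ contains $\neg\ell$.*

**Proof:** (1) A prime set $s$ containing $\ell$ yields such an $x$ by minimality. Conversely, shrink the given $s$ to a set that is prime for $\neg\psi$. It still contains $\ell$, for otherwise $x$ would extend it.

(2) Let $\chi$ be true throughout $\Sigma$, and let $s\ni\ell$ be prime for $\chi$. By minimality, some $x\in W$ extends $s\setminus\{\ell\}$ and falsifies $\chi$. Then $x\notin\Sigma$ and $\neg\ell\in x$.

Conversely, given $x$, take $\chi=\neg x$. This formula is true throughout $\Sigma$, every atom is essential to it, and $\{\ell\}$ is prime for it modulo $W$. $\square$

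**Proof of Theorem 5.2**

(1) Every $M\in\mathcal M$ satisfies $\Phi$ and has its worlds in $W_T$. Each modification listed in Section 2.2 therefore produces a model whose novelty lies in $\mathit{Loc}(\mathcal M,\Phi)$. Every member of that set arises in this way: use $M_T$ for static and executability laws, and a model witnessing relevance for effect laws.

Since $\mathit{tr}(\mathcal M)=\mathit{tr}(T)$, Lemma 5.1 shows that $T[D]$ describes $\mathcal M\cup\{M'\}$ exactly when $D=\Delta(M')$. Elementary sets are 1-bounded, so Proposition 4.1 gives the length.

(2) Only relevance needs discussion. For both choices of $\mathcal M$, the set $\Sigma$ is the row of $(u,a)$ in $M_T$. For $\mathit{Full}(T)$, apply Lemma B.1 with $W=W_T$.

For $\mathit{Mod}(T)$, enumerate the ways of assigning to each $\ell\in v$ one of (R1)–(R3), together with the witnesses $s$ and $x$ that Lemma B.1 requires. There are $2^{O(n^2)}$ assignments. For each one, check the conditions that do not involve $W$.

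The remaining conditions say that $W$ contains $u$, $v$ and the chosen worlds $x$, and that the chosen formulas $\neg(s\wedge\psi)$ hold throughout $W$. Add these formulas to $T$ as static laws. A suitable model exists if and only if the greatest model of the enlarged theory contains the required worlds. Lemma 3.1(5) decides this.

(3) The union $\mathcal K$ of the outcomes described by $T[D]$ consists of $\mathit{Full}(T)$ and the contracted models with novelty $D$. All these satisfy $T[D]$. When the extra formula $u\to\langle a\rangle\psi$ is present, it holds in the models of $T$ and survives the addition of an arrow. So every member of $\mathcal K$ satisfies $T[D]^+$, which gives one direction.

For the other, let $N\models T[D]^+$. Form $\hat N$ by adding each missing world of $W_T$, with its rows from $M_T$. The rows of $N$ are unchanged, so every formula keeps its truth value at the worlds of $N$. It therefore suffices to show that $\hat N\in\mathcal K$.

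We have $\Delta(\hat N)\subseteq D$. If this novelty is empty, then $\hat N\in\mathit{Full}(T)$. Otherwise we undo the modification.

- *Static law.* The new world $u$ belongs to $\hat N$. It is isolated, because no arrow in $\mathit{tr}(T)\cup D$ mentions it. Delete it.
- *Executability law.* The row of $(u,a)$ is empty. Replace it by the row in $M_T$, which is non-empty because $T\models\Phi$.
- *Effect law.* Delete $(u,a,v)$, which is an arrow of $N$. The only trait this can create is the dead end $(u,a)$. If $T\models u\to\langle a\rangle\top$, the extra formula provides a successor other than $v$, so no dead end arises. Otherwise $(u,a)\in\mathit{tr}(T)$.

In each case we obtain $M\in\mathit{Full}(T)$ with $\hat N\in\mathit{contract}(M,\Phi)$ and $\Delta(\hat N)=D$. In the last case, $v$ is a relevant target of $u$ in $M$ because all members of $\mathit{Full}(T)$ have the same worlds. Hence $\hat N\in\mathcal K$. $\square$
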